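\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\F}{\mathfrak{F}}

\begin{document}

\title{Local versus Global Strategies for Multi-Target Reachability\\ in Ordered Branching MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the controller of an Ordered Branching Markov Decision Process (OBMDP) loses by seeing only the ancestor history of a node, rather than the whole tree generated so far. Let $\ell$ and $g$ be the supremum probabilities of generating a tree that contains each of $k$ given target non-terminals, under these ``local'' and ``global'' strategies respectively. For $k=1$ the two are known to be equal.

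For $k\ge 2$ we prove that $\ell\le\lambda$ implies $g\le \lambda\cdot\big(O(k+\log(1/\lambda))\big)^{k-1}$. The hidden constant is absolute, so neither the size of the OBMDP nor its rule probabilities play any role. For $\lambda\le 2^{-16k^3}$ the bound is optimal up to the value of that constant. Among OBMDPs with $g=1$, the infimum of $\ell$ is $k^{-(1+o(1))k}$.

We also determine which boolean combinations of reachability and non-reachability admit a guarantee that is independent of the OBMDP. They are exactly the unions of an upward closed and a downward closed condition on the set of targets reached. For every other combination, such as reaching one target while avoiding another, the global value can be arbitrarily close to $1$ while the local value is arbitrarily close to $0$.
\end{abstract}

\section{Introduction}

An Ordered Branching Markov Decision Process (OBMDP) grows a random ordered tree from a finite grammar. In each generation every leaf labeled by a non-terminal is expanded. A controller picks an action for the leaf, and the action determines a distribution on the sequence of its children. Etessami and Martinov \cite{EM20} studied the goal of making all of $k$ given target non-terminals appear in the same tree. They gave algorithms that decide whether this can be done almost-surely, and whether it can be done limit-surely.

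There are two natural notions of strategy for this model. In \cite{EM20} the action at a node depends only on the path from the root to that node. We call such strategies \emph{local}. They describe a population whose members inherit all that their parents knew, and never communicate afterwards. In earlier work on Branching MDPs \cite{ESY18} the action may depend on the entire tree generated so far. We call such strategies \emph{global}. They describe a central planner. Write $\ell$ and $g$ for the supremum probabilities of reaching all $k$ targets with local and with global strategies.

With one target the distinction makes no difference to the value. With two it does: if one branch produces one of the two targets at random, a planner can have another branch supply the missing one, whereas a local strategy has to guess. Our question is how far this effect can be pushed.
\begin{quote}
\emph{If a central planner can reach all $k$ targets with probability $g$, what can be achieved without any communication? Is there a guarantee that depends only on $g$ and $k$?}
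\end{quote}
It is not evident that any such guarantee exists. The tree has unbounded depth and width, and the planner can coordinate its branches in every generation. One might expect a deep OBMDP to compound the advantage indefinitely.

We show that this does not happen. For every OBMDP with $k\ge2$ targets and $g>0$,
\[
\ell\;\ge\;\frac{g}{\big(O(k\log k+\log(1/g))\big)^{k-1}},
\]
with an absolute hidden constant (Corollary \ref{cor:inverse}). This follows from our main inequality, Theorem \ref{thm:upper}, which says that $\ell\le\lambda$ implies $g\le\lambda\,(O(k+\log(1/\lambda)))^{k-1}$. Thus, for fixed $k$, unlimited communication is worth at most a polylogarithmic factor.

Two constructions show that little can be improved. For every $\lambda\le 2^{-16k^3}$ there is an OBMDP with $\ell\le\lambda$ and $g\ge\lambda\,(\Omega(\log(1/\lambda)))^{k-1}$, again with an absolute constant (Theorem \ref{thm:lower}). At the other end of the range, there is an OBMDP with $g=1$ and $\ell=1/k!$ (Example 1). Hence the worst local value among OBMDPs with $g=1$ is $k^{-(1+o(1))k}$. Both constructions use a number of non-terminals that is exponential in $k$.

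The compounding that one might expect does occur once some target has to be avoided. We consider all the generalized reachability objectives of \cite{EM20}, that is, all boolean conditions on the set of targets reached, and prove a dichotomy (Theorem \ref{thm:dichotomy}). If the condition is the union of an upward closed and a downward closed one, our inequality holds with an extra factor $2^k$. Otherwise, for every $\epsilon>0$, some OBMDP has global value at least $1-\epsilon$ and local value at most $\epsilon$.

The proof of the main inequality charges a successful play to the node where the paths to the targets first separate. A local strategy could imitate this separation, if it knew where to stop following the planner. We group the nodes by how much of the value of the two subgoals has been given up on the way to them. One local strategy collects a constant fraction of the contribution of any one group, and the contributions obey a geometrically decaying bound. Each of the $k-1$ separations thus costs one logarithm.

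\medskip
\noindent\textbf{Related work.}
Etessami, Stewart and Yannakakis \cite{ESY18} characterized single-target reachability values by a system of equations with one variable per non-terminal. As observed in \cite{EM20}, their results carry over to local strategies. For several targets, \cite[Proposition 3.1]{EM20} bounds $\ell$ from below whenever it is positive, by a quantity that depends on the grammar and its probabilities. We know of no earlier quantitative comparison of $\ell$ with $g$ for $k\ge2$.

A footnote of \cite{EM20} raises a qualitative question about global strategies. It conjectures that for them almost-sure and limit-sure reachability coincide, and that essentially the limit-sure algorithm for local strategies decides both. We do not address the first part. Example 1 shows that the algorithm cannot be used unchanged. Branching games with regular objectives, in which the players also see only the path from the root, were studied in \cite{PS16}.

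The closest results in spirit are bounds on \emph{adaptivity gaps} in stochastic probing \cite{GNS16,BSZ19}. For instance, the gap is exactly $2$ for monotone submodular functions under prefix-closed constraints \cite{BSZ19}. From that work we take the idea of letting the weaker controller copy the marginal behavior of the stronger one. The settings differ: local strategies are still adaptive along each branch, the objective ``all $k$ targets'' is not submodular, and our gap is not constant. The estimate in Section 5 adapts the electrical view of percolation on trees, due to Lyons \cite{Lyo92}, and the Nash-Williams bound on resistance (see \cite{LP16}).

\medskip
\noindent\textbf{Organization of the paper.}
Section 2 contains the definitions and a first example. Section 3 proves the main inequality, and Section 4 shows that it is tight for small values. Section 5 treats objectives that involve non-reachability, and ends with what remains open.

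\section{Background}

Throughout, $\log$ is to base $2$ and $\nat=\{0,1,2,\dots\}$.

\begin{definition}
An \textbf{OBMDP} consists of a finite set $V$ of non-terminals, one of which is the start non-terminal, and a finite non-empty set of actions for each $T\in V$. For each $T$ and each of its actions there is a rational probability distribution on finitely many rules $T\to s$, with $s\in V^*$. The empty string is written $\varnothing$.
\end{definition}

A \emph{play} is the tree obtained from a root labeled by the start non-terminal as follows. In each generation the controller chooses an action for every leaf labeled by a non-terminal. Rules are then drawn independently for these leaves, and each leaf receives the right-hand side of its rule as its ordered children. The \emph{ancestor history} of a node lists the actions and rules used at its proper ancestors, together with the position of each node of the path among its siblings.

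\begin{definition}
A \textbf{local} strategy maps each ancestor history to a distribution on the actions available at its last node; different nodes randomize independently. A \textbf{global} strategy maps the whole finite tree generated so far, with the actions and rules used, to a joint distribution on the actions of its leaves.
\end{definition}

Let $K$ be a set of $k$ target non-terminals. A family $\F\subseteq 2^K$ defines the objective ``the set of targets that occur in the play belongs to $\F$''. These are the generalized reachability objectives of \cite{EM20}. Let $\ell(\F)$ and $g(\F)$ be the suprema of the probability of this event over local and over global strategies. Clearly $\ell(\F)\le g(\F)$. For the objective $\bigcap_{q\in K}Reach(q)$, that is, for $\F=\{K\}$, we write just $\ell$ and $g$.

An ancestor history occurs at most once in a play, so a local strategy may make all its random choices in advance. It is therefore a mixture of deterministic local strategies, and these suffice to approach $\ell(\F)$.

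As in \cite{EM20}, an OBMDP is in \emph{simple normal form} if each non-terminal has one of three forms. An \textsf{L}-form non-terminal has a single action, whose rules produce at most one child. A \textsf{Q}-form non-terminal has a single action with a single rule, which produces two children. An \textsf{M}-form non-terminal has actions that each produce one child with probability $1$, different actions giving different children. Timing matters to global strategies, so we need a conversion that keeps the generations aligned.

\begin{proposition}\label{prop:snf}
For every OBMDP and set $K$ of targets, there is an OBMDP in simple normal form, in which every target has the single rule $q\to\varnothing$, and which has the same values $\ell(\F)$ and $g(\F)$ for all $\F\subseteq2^K$.
\end{proposition}

\begin{proof}
Replace the expansion of a non-terminal $T$ by a block of steps. First $T$ branches into a marker, whose only rule is empty, and a copy of $T$. The markers of the targets are the new targets. The copy chooses an action in an \textsf{M}-form step and a rule in an \textsf{L}-form step. The right-hand side is then unfolded by \textsf{Q}-form steps, using fresh non-terminals for each rule. Pad with deterministic \textsf{L}-form steps so that all blocks have the same depth along every branch that continues. All choices of one old generation are now made in one new generation, and both kinds of strategy have the same information as before.
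\end{proof}

We use one published result. It is stated in \cite{ESY18} for a single target, and several targets can be merged into one.

\begin{proposition}[\cite{ESY18}]\label{prop:avoid}
The supremum, over global strategies, of the probability of never reaching a given set of non-terminals is attained by a deterministic strategy whose action depends only on the current non-terminal. In particular, it is attained by a local strategy.
\end{proposition}

\noindent\textbf{Example 1}
Let the targets be $R_1,\dots,R_k$, where $k\ge2$. For each $X\subseteq[k]$ with $|X|\ge2$, and each $q\in X$, take the rules
\[
A_X\xrightarrow{1}L_X\,W_X,\qquad L_X\xrightarrow{1/|X|}R_q,\qquad W_X\xrightarrow{1}M_X,\qquad M_X\xrightarrow{a_q}A_{X-\{q\}} .
\]
Here $A_{\{q\}}$ stands for $R_q$, targets have no children, and only the $M_X$ are controlled. Start at $A_{[k]}$.

The child $R_q$ of $L_X$ appears in the same generation as $M_X$. A global strategy answers it with $a_q$ and wins surely, so $g=1$.

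A deterministic local strategy fixes a chain $[k]=X_k\supset\dots\supset X_1$, with $X_j=\{q_1,\dots,q_j\}$. The target $R_{q_k}$ can only come from $L_{X_k}$. Once $L_{X_k}$ is used for it, $R_{q_{k-1}}$ can only come from $L_{X_{k-1}}$, and so on. Hence $\ell=1/k!$.
\qed

\section{Upper bound on the global value of $\bigcap_{q\in K}Reach(q)$}

\begin{theorem}\label{thm:upper}
Consider any OBMDP with $k\ge2$ targets, and any $\lambda\in(0,1]$ with $\ell\le\lambda$. Then
\[
g\;\le\;\lambda\cdot\Big(3072\,\big(k-1+\log(1/\lambda)\big)\Big)^{k-1}.
\]
\end{theorem}

\begin{proof}
Assume the normal form of Proposition \ref{prop:snf}. A play that contains all targets does so by some finite generation. It therefore suffices to bound the probability of success within $d$ generations, uniformly in $d$.

Let $H$ be the finite tree of all ancestor histories of length at most $d$, cut off at the targets, and let $o$ be its root. Its inner nodes are \textsf{L}-, \textsf{M}- and \textsf{Q}-nodes. The children of a \textsf{Q}-node $w$ are written $wl$ and $wr$. Targets label only leaves of $H$. ``Below $v$'' always includes $v$ itself.

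For $S\subseteq K$ and $v\in H$, let $E_S(v)$ be the event that $v$ occurs, and that each target in $S$ labels a node of $H$ that occurs below $v$. For the process started at $v$, define:
\begin{itemize}[itemsep=0pt]
\item $\ell_S(v)$ and $g_S(v)$, the maximum probabilities of $E_S(v)$ under local and global strategies;
\item $u(v)$, the maximum probability, under local strategies, that at least one target of $K$ occurs.
\end{itemize}

\begin{lemma}\label{lem:basic}
\ \begin{enumerate}[label=(\arabic*.),itemsep=0pt]
\item For $q\in K$, $g_{\{q\}}=\ell_{\{q\}}$. Consequently $\ell_S\le g_S\le u\le\sum_{q\in K}g_{\{q\}}$ for all non-empty $S\subseteq K$.
\item Under any global strategy, for every \textsf{Q}-node $w$ and all $S,S'\subseteq K$,
\[
Pr[E_S(wl)\cap E_{S'}(wr)]\le Pr[w\text{ occurs}]\cdot g_S(wl)\,g_{S'}(wr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1.) The function $f=1-\ell_{\{q\}}$ is $0$ at leaves labeled $q$ and $1$ at other leaves. It is the average of its values on the children at an \textsf{L}-node, their minimum at an \textsf{M}-node, and their product at a \textsf{Q}-node. So under any global strategy, the product of $f$ over the leaves of the current tree is a submartingale. Its final value is the indicator that $q$ is missed.

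(2.) Condition on the play up to the generation of $wl$ and $wr$, and suppose that they occur. Let $X_t$ be the maximum probability of $E_S(wl)$, for a global controller of the subtree of $wl$ alone, continuing from the state of this subtree in generation $t$. Define $Y_t$ likewise for $E_{S'}(wr)$. Whatever actions are chosen in generation $t$, the conditional expectations of $X_{t+1}$ and $Y_{t+1}$ are at most $X_t$ and $Y_t$. Given those actions, the two subtrees make their next step independently. So $X_tY_t$ is a supermartingale. It starts at $g_S(wl)g_{S'}(wr)$ and ends at the indicator of the event in question.
\end{proof}

For $k\ge1$ let $B_k:=192^{k-1}(k-1)!\binom{2k-2}{k-1}$. The numbers $B_k/(192^{k-1}k!)$ are the Catalan numbers, so
\begin{equation}\label{eq:catalan}
B_1=1,\qquad B_k=192\sum_{s=1}^{k-1}\binom ks B_sB_{k-s}\quad(k\ge2).
\end{equation}
For a tuple $n$ of natural numbers, let $|n|$ be the sum of its entries. We prove the following by induction on $k$, for all such trees $H$ and all sets $K$ of $k$ targets:
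\begin{equation}\label{eq:main}
g_K(o)\;\le\;B_k\sum_{n\in\nat^{k-1}}\min\big\{\ell_K(o),\;2^{-|n|}u(o)\big\}.
\end{equation}
For $k=1$ the sum has one term, and this is Lemma \ref{lem:basic}(1.). Let $k\ge2$.

Fix a global strategy that attains $g_K(o)$, and let $\pi(v)$ be the probability that $v$ occurs under it. From now on we ignore the nodes with $\pi(v)=0$. The functions $\ell_S$, $g_S$ and $u$ keep their meaning in the full tree. For a child $c$ of an \textsf{L}- or \textsf{M}-node $v$, put $p(v,c):=\pi(c)/\pi(v)$. At an \textsf{L}-node these are the rule probabilities. At an \textsf{M}-node they form a distribution on actions, which a local strategy is free to use.

Let $D(v)$ be the product of $1-u(s)$ over all siblings $s$ that hang off the path from $o$ to $v$ at \textsf{Q}-nodes. Thus $D(o)=1$, $D(wl)=D(w)(1-u(wr))$ and $D(wr)=D(w)(1-u(wl))$, and $D$ is unchanged at other steps. Put $\omega(v):=\pi(v)D(v)$. For non-negative functions $a,b$ on the nodes, define
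\[
\langle a,b\rangle:=\sum_{\textsf{Q}\text{-nodes }w}\omega(w)\,a(wl)\,b(wr).
\]
This is linear and monotone in each argument.

\begin{lemma}\label{lem:split}
$g_K(o)\le 3\sum_{\emptyset\ne S\subsetneq K}\langle g_S,g_{K-S}\rangle$.
\end{lemma}

\begin{proof}
In a successful play choose one leaf for each target, and let $w^*$ be their deepest common ancestor. It is a \textsf{Q}-node, and $E_S(w^*l)\cap E_{K-S}(w^*r)$ holds for some $\emptyset\ne S\subsetneq K$. For a \textsf{Q}-node $w$ that is a proper ancestor of $w^*$, let $s_w$ be its child that does not lead to $w^*$. Then $E_K$ holds at the other child of $w$. Telescoping along the path to $w^*$ gives
\[
1=D(w^*)+\sum_w D(w)\,u(s_w).
\]
So the indicator of success is at most
\[
\sum_{\textsf{Q}\text{-nodes }w}D(w)\Big(\sum_{\emptyset\ne S\subsetneq K}\mathbf 1_{E_S(wl)\cap E_{K-S}(wr)}+u(wl)\mathbf 1_{E_K(wr)}+\mathbf 1_{E_K(wl)}u(wr)\Big).
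\]
Take expectations and use Lemma \ref{lem:basic}(2.), with one of the two sets empty for the last two terms. This gives
\[
g_K(o)\le\sum_{\emptyset\ne S\subsetneq K}\langle g_S,g_{K-S}\rangle+\langle u,g_K\rangle+\langle g_K,u\rangle .
\]
Finally, $\langle u,g_K\rangle\le\sum_{q}\langle g_{\{q\}},g_K\rangle\le\sum_q\langle g_{\{q\}},g_{K-\{q\}}\rangle$, which is at most the first sum. The same holds for $\langle g_K,u\rangle$.
\end{proof}

We now relate $\langle\cdot,\cdot\rangle$ to local strategies. For a non-negative function $f$ and an inner node $v$, put
\[
Pf(v):=\begin{cases}\sum_c p(v,c)f(c)&\text{if $v$ is an \textsf{L}- or \textsf{M}-node,}\\[2pt]
\big(1-\tfrac12u(vr)\big)f(vl)+\big(1-\tfrac12u(vl)\big)f(vr)&\text{if $v$ is a \textsf{Q}-node.}\end{cases}
\]
Every child has a positive coefficient here. Call $f$ \emph{excessive} if $f\ge Pf$ at all inner nodes. Positive multiples and minima of excessive functions are excessive. If $f\le u$, then at a \textsf{Q}-node
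\begin{equation}\label{eq:or}
f(vl)+f(vr)-f(vl)f(vr)\;\ge\;Pf(v).
\end{equation}
Under a local strategy the two subtrees are independent, and each can be played optimally. So (\ref{eq:or}) shows that $u$ is excessive, and that so is $\ell_S$ for each non-empty $S$.

A \emph{region} is a set of nodes that contains $o$ and is closed under taking parents and siblings. Its \emph{inner} nodes are those that have children in it, and the others are its \emph{leaves}.

\begin{lemma}\label{lem:telescope}
\ \begin{enumerate}[label=(\arabic*.),itemsep=0pt]
\item Let $f,h\ge0$ be functions on a region. Suppose that $f\ge Pf$ at its inner \textsf{L}- and \textsf{M}-nodes, and that at its inner \textsf{Q}-nodes
\[
f(w)\ge(1-u(wr))f(wl)+(1-u(wl))f(wr)+h(w).
\]
Then $f(o)\ge\sum_w\omega(w)h(w)$, where the sum is over the inner \textsf{Q}-nodes of the region.
\item If $f$ is excessive, then $\langle f,u\rangle+\langle u,f\rangle\le2f(o)$.
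\end{enumerate}
\end{lemma}

\begin{proof}
Multiplied by $\omega(v)$, the hypothesis at $v$ reads $\omega(v)f(v)\ge\sum_c\omega(c)f(c)$, with the additional term $\omega(v)h(v)$ at a \textsf{Q}-node. Summing over the inner nodes gives (1.). For (2.), apply (1.) to the whole tree with $h(w)=\frac12\big(f(wl)u(wr)+u(wl)f(wr)\big)$.
\end{proof}

The next lemma is the heart of the proof.

\begin{lemma}\label{lem:levels}
Let $\emptyset\ne S\subsetneq K$ and $\alpha,\beta>0$. Put $a:=\min\{\ell_S,\alpha u\}$ and $b:=\min\{\ell_{K-S},\beta u\}$. Then
\[
\langle a,b\rangle\le64\sum_{j\in\nat}\min\big\{\ell_K(o),\;2^{-j}\alpha\beta\,u(o)\big\}.
\]
\end{lemma}

\begin{proof}
Both $a$ and $b$ are excessive. For an inner node $v$ let $\theta_a(v):=Pa(v)/a(v)\in[0,1]$, with $0/0:=0$. Let $e_a(v)$ be the product of $\theta_a$ over the proper ancestors of $v$. Informally, $e_a(v)$ is the fraction of the value $a$ that has not been given up on the way to $v$. Define $\theta_b$ and $e_b$ in the same way, and put $e:=e_ae_b$. These products do not increase along paths, and siblings have equal values.

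Only \textsf{Q}-nodes with $a(wl)b(wr)>0$ contribute to $\langle a,b\rangle$. For such a node, $Pa$ and $Pb$ are positive at $w$ and at all its ancestors, so $e(wl)>0$. Say that $w$ has \emph{level} $j$ if
\[
4^{-j-1}<e(wl)\le4^{-j}.
\]
Let $\Sigma_j$ be the contribution of the nodes of level $j$ to $\langle a,b\rangle$. We bound it in two ways.

\medskip\noindent
\emph{(i) $\Sigma_j\le64\,\ell_K(o)$.}
The set $N:=\{v\mid e(v)>4^{-j-1}\}$ is a region, and every node of level $j$ is an inner node of $N$. Consider the following mixture of local strategies. At inner \textsf{M}-nodes of $N$, play according to $p$. For each leaf $v$ of $N$ toss an independent fair coin in advance. According to the coin, play from $v$ a local strategy that attains $\ell_S(v)$, or one that attains $\ell_{K-S}(v)$.

For $v\in N$, let $x(v)$, $y(v)$ and $z(v)$ be the probabilities of $E_S(v)$, $E_{K-S}(v)$ and $E_K(v)$ under this mixture, for the process started at $v$. Then $z(o)\le\ell_K(o)$ and $x,y\le u$. The two subtrees of an inner \textsf{Q}-node of $N$ are independent, because they use different coins. By (\ref{eq:or}), $x\ge Px$ at all inner nodes of $N$.

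We claim that
\begin{equation}\label{eq:x}
x(v)\ge\frac{4^{-j-1}}{2e(v)}\,a(v)\qquad\text{for all }v\in N.
\end{equation}
At a leaf of $N$ this holds because $x(v)\ge\ell_S(v)/2\ge a(v)/2$. At an inner node $v$, every child has $e$-value $e(v)\theta_a(v)\theta_b(v)>0$. So by induction from the leaves,
\[
x(v)\ge Px(v)\ge\frac{4^{-j-1}\,Pa(v)}{2e(v)\theta_a(v)\theta_b(v)}=\frac{4^{-j-1}\,a(v)}{2e(v)\theta_b(v)},
\]
and $\theta_b(v)\le1$. This proves (\ref{eq:x}). The same bound relates $y$ to $b$. In particular, if $w$ has level $j$ then $x(wl)\ge a(wl)/8$ and $y(wr)\ge b(wr)/8$.

At an inner \textsf{Q}-node $w$ of $N$, each of the following three disjoint events implies $E_K(w)$:
\begin{itemize}[itemsep=0pt]
\item $E_K(wl)$ holds and no target occurs below $wr$;
\item $E_K(wr)$ holds and no target occurs below $wl$;
\item $E_S(wl)$ and $E_{K-S}(wr)$ both hold.
\end{itemize}
Therefore $z(w)\ge(1-u(wr))z(wl)+(1-u(wl))z(wr)+x(wl)y(wr)$. At the other inner nodes $z=Pz$. Lemma \ref{lem:telescope}(1.), with $h(w)=x(wl)y(wr)$, gives $\ell_K(o)\ge z(o)\ge\Sigma_j/64$.

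\medskip\noindent
\emph{(ii) $\Sigma_j\le4\cdot2^{-j}\alpha\beta\,u(o)$.}
Let $\tilde a:=a/e_a$ where $e_a>0$, and $\tilde a:=0$ elsewhere. If the children of $v$ have $e_a>0$, then $P\tilde a(v)=\tilde a(v)$. Otherwise $P\tilde a(v)=0$. So $\tilde a$ is excessive, and $\tilde a(o)=a(o)\le\alpha u(o)$. Define $\tilde b$ likewise.

If $w$ has level $j$, then $e_a(wl)\le2^{-j}$ or $e_b(wr)\le2^{-j}$. In the first case $a(wl)b(wr)\le2^{-j}\tilde a(wl)\cdot\beta u(wr)$. In the second case $a(wl)b(wr)\le\alpha u(wl)\cdot2^{-j}\tilde b(wr)$. By Lemma \ref{lem:telescope}(2.),
\[
\Sigma_j\le2^{-j}\big(\beta\langle\tilde a,u\rangle+\alpha\langle u,\tilde b\rangle\big)\le2^{-j}\big(2\beta\,\tilde a(o)+2\alpha\,\tilde b(o)\big)\le4\cdot2^{-j}\alpha\beta\,u(o).
\]
Summing the smaller of the two bounds over $j$ proves the lemma.
\end{proof}

We can now complete the induction. Let $\emptyset\ne S\subsetneq K$ and $s=|S|$. Apply (\ref{eq:main}) to the target set $S$ and the full subtree of $H$ at a node $v$. The function that plays the role of $u$ for $S$ is at most $u$, so
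\[
g_S(v)\le B_s\sum_{n\in\nat^{s-1}}\min\big\{\ell_S(v),2^{-|n|}u(v)\big\}.
\]
The same holds for $K-S$, with indices $n'\in\nat^{k-s-1}$. Expand $\langle g_S,g_{K-S}\rangle$ by bilinearity, and apply Lemma \ref{lem:levels} to each term, with $\alpha=2^{-|n|}$ and $\beta=2^{-|n'|}$. The triples $(n,n',j)$ range over $\nat^{k-1}$, so
\[
\langle g_S,g_{K-S}\rangle\le64\,B_sB_{k-s}\sum_{n\in\nat^{k-1}}\min\big\{\ell_K(o),2^{-|n|}u(o)\big\}.
\]
Together with Lemma \ref{lem:split} and (\ref{eq:catalan}), this proves (\ref{eq:main}).

It remains to estimate the right-hand side of (\ref{eq:main}). Put $m:=k-1$, $L:=\log(1/\lambda)$ and $\epsilon:=m/(m+L)\in(0,1]$. We have $\ell_K(o)\le\lambda$ and $u(o)\le1$, so each term of the sum is at most $\lambda^{1-\epsilon}2^{-\epsilon|n|}$. Also $\lambda^{-\epsilon}\le2^m$ and $1-2^{-\epsilon}\ge\epsilon/2$. Hence the sum is at most
\[
\lambda^{1-\epsilon}(1-2^{-\epsilon})^{-m}\le\lambda\,(4/\epsilon)^m .
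\]
Since $B_k\le(768\,m)^m$, we get $g_K(o)\le\lambda\,(3072(m+L))^m$ for every horizon $d$.
\end{proof}

\begin{corollary}\label{cor:inverse}
There is an absolute constant $C$ such that every OBMDP with $k\ge2$ targets and $g>0$ satisfies
\[
\ell\ge g\cdot\big(C\,(k\log k+\log(1/g))\big)^{-(k-1)}.
\]
The infimum of $\ell$ over all OBMDPs with $k$ targets and $g=1$ lies between $(Ck\log k)^{-(k-1)}$ and $1/k!$, and hence is $k^{-(1+o(1))k}$.
\end{corollary}

\begin{proof}
If $\ell=0$, letting $\lambda\to0$ in Theorem \ref{thm:upper} gives $g=0$. So we may take $\lambda=\ell$. With $m=k-1$ and $L=\log(1/\ell)$, the theorem gives
\[
L\le\log(1/g)+m\log(3072m)+m\log(1+L/m).
\]
As $\log(1+t)\le1+t/2$ for $t\ge0$, it follows that $L\le2\log(1/g)+2m\log(6144m)$. Substituting this into the theorem proves the first claim. The second follows from the first and Example 1.
\end{proof}

\section{Lower bound on the global value of $\bigcap_{q\in K}Reach(q)$}

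In Example 1 the planner's advantage is that it knows \emph{which} target has been produced. We now give it a second advantage. It can search a tree for a rare node while the unexplored branches wait, and afterwards put all those branches to a different use. A local strategy has to decide the use of each branch before the search is over. The construction below obtains both advantages in each of $k-1$ stages.

\begin{theorem}\label{thm:lower}
For every $k\ge2$ and every $0<\lambda\le2^{-16k^3}$, there is an OBMDP with $k$ targets such that
\[
\ell\le\lambda\qquad\text{and}\qquad g\ge\lambda\cdot\Big(\frac{\log(1/\lambda)}{6000}\Big)^{k-1}.
\]
\end{theorem}

In this range, the bound of Theorem \ref{thm:upper} is at most $\lambda\,(6144\log(1/\lambda))^{k-1}$. So the two theorems differ only in the absolute constant.

\begin{proof}
Let $m:=k-1$, and let $n\ge1$ be an integer to be chosen later. For $j\in[m]$ put
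\[
\epsilon_j:=\frac1{2^{j+2}n},\qquad z_j:=\frac j{8\epsilon_j}=j\,2^{j-1}n,\qquad Z:=\prod_{j=1}^mz_j,\qquad\eta:=\frac1{8Z}.
\]
The targets are $R_0,\dots,R_m$, and they have no children. There is a non-terminal $A_{X,i}$ for each non-empty $X\subseteq[m]$ and each $0\le i\le n$. We start at $A_{[m],n}$. With $j=|X|$, the actions of $A_{X,i}$ are as follows. In each case the remaining probability goes to $\varnothing$.
\begin{itemize}[itemsep=0pt]
\item \textsf{wait} produces $A_{X,i}$ with probability $1$.
\item \textsf{sample} produces $R_q$ with probability $\epsilon_j/j$, for each $q\in X$.
\item \textsf{split}, available if $i\ge1$, produces $A_{X,i-1}\,A_{X,i-1}$ with probability $1/4$.
\item $\textsf{exit}_q$, available if $i=0$ and $q\in X$, produces $A_{X-\{q\},n}$ with probability $\eta$. Here $A_{\emptyset,n}$ stands for $R_0$.
\end{itemize}
Put $Y:=2^{1-n}\eta$ and $\lambda_n:=Y^m/Z$.

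\begin{lemma}\label{lem:global}
In this OBMDP, $g\ge\lambda_n\cdot m!\,(n/256)^m$.
\end{lemma}

\begin{proof}
The strategy works in stages. A stage begins with a single living node $A_{X,n}$; let $j=|X|$. The strategy repeatedly applies \textsf{split} to the leftmost living node, while all others wait, until the leftmost living node is labeled $A_{X,0}$ or no node is left. If this depth-first search succeeds, then the number $N\le n$ of other living nodes equals the number of left turns on the path it found. All $N$ of them now play \textsf{sample}. If some $R_q$ appears, the node $A_{X,0}$, which has waited, plays $\textsf{exit}_q$. If that produces a child, the stage has succeeded. When all $m$ stages succeed, all targets have appeared.

Let $s_i$ be the probability that a search from $A_{X,i}$ succeeds. Then $s_0=1$ and $s_i=\frac12s_{i-1}(1-\frac12s_{i-1})$. So $s_i\le2^{-i}$, and
\[
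s_n\ge2^{-n}\prod_{i\ge1}(1-2^{-i})\ge2^{-n}/4 .
\]
Given that a search from $A_{X,i}$ succeeds, it turns left with probability $1/(2-s_{i-1})\ge1/2$, and continues as a successful search from $A_{X,i-1}$. So the conditional expectation of $N$ is at least $n/2$. Since $N\epsilon_j\le1$, sampling produces a target with probability at least $N\epsilon_j/2$.

The stage therefore succeeds with probability at least
\[
\frac{2^{-n}}4\cdot\frac{n\epsilon_j}4\cdot\eta=\frac Y{z_j}\cdot\frac{nj}{256}.
\]
Multiply over $j\in[m]$.
\end{proof}

\begin{lemma}\label{lem:local}
In this OBMDP, $\ell\le\lambda_n$.
\end{lemma}

\begin{proof}
Fix a deterministic local strategy, and consider the tree of the ancestor histories that can occur under it. Contract every run of \textsf{wait} actions, so that a node which waits forever becomes a leaf. The resulting tree is finite. For a node $v$ that is not a target, define
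\[
x(v):=\begin{cases}1&\text{if $v$ waits forever,}\\ 5/4&\text{if $v$ samples,}\\ 9/8&\text{if $v$ exits,}\\ \frac34+\frac14x(vl)x(vr)&\text{if $v$ splits.}\end{cases}
\]
By induction $1\le x(v)\le5/4$.

Given an ordering $q_1,\dots,q_m$ of $[m]$, give $R_{q_j}$ the weight $z_j\ge1$, and give $R_0$ the weight $1$. The weight of a set of targets is the product of the weights of its members.
\begin{itemize}
\item[(*)] If $v$ is labeled $A_{X,i}$ with $X=\{q_1,\dots,q_j\}$, then given that $v$ occurs, the expected weight of the set of targets that occur below $v$ is at most $x(v)$.
\end{itemize}
Indeed, for a sampling node the expectation is at most $1+\frac{\epsilon_j}j(z_1+\dots+z_j)\le1+\epsilon_jn2^j=5/4$. For an exiting node it is at most $1+\eta Z=9/8$. For a splitting node, the weight of a union is at most the product of the two weights, and the two subtrees are independent.

Now let $t$ be a node labeled $R_0$. The exits on the path to $t$ determine an ordering for which (*) applies to every sibling $s$ that hangs off this path. Given that $t$ occurs, the subtrees of these siblings are independent. If the play contains all targets, then the product of the weights of their target sets is at least $Z$. By Markov's inequality,
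\[
Pr[t\text{ occurs and all targets are reached}]\le\frac1Z\,Pr[t\text{ occurs}]\prod_sx(s).
\]
Sum over $t$. The probability of success is then at most $y(\text{root})/Z$, where $y$ is defined recursively as follows. We have $y=1$ at nodes labeled $R_0$, and $y=0$ at nodes that sample or wait forever. If $v$ exits and has the child $c$, then $y(v)=\eta\,y(c)$. If $v$ splits, then $y(v)=\frac14\big(y(vl)x(vr)+x(vl)y(vr)\big)$.

Put $\xi(v):=4(x(v)-1)\in[0,1]$. We claim that if $v$ is labeled $A_{X,i}$ with $|X|=j$, then
\begin{equation}\label{eq:y}
y(v)\le2^{1-i}\eta\,Y^{j-1}\,(1-\xi(v)).
\end{equation}
For $i=n$ this gives $y(v)\le Y^j$, which at the root proves the lemma.

We use induction from the leaves. The claim is trivial if $y(v)=0$. If $v$ exits, then $i=0$, $\xi(v)=1/2$ and $y(c)\le Y^{j-1}$, so (\ref{eq:y}) holds. If $v$ splits, write $\xi_l$ and $\xi_r$ for the values at its children. Then
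\[
\xi(v)=\tfrac14(\xi_l+\xi_r)+\tfrac1{16}\xi_l\xi_r\le\tfrac38(\xi_l+\xi_r),
\]
and
\begin{align*}
y(v)&\le2^{-i}\eta\,Y^{j-1}\Big((1-\xi_l)\big(1+\tfrac14\xi_r\big)+(1-\xi_r)\big(1+\tfrac14\xi_l\big)\Big)\\
&\le2^{1-i}\eta\,Y^{j-1}\Big(1-\tfrac38(\xi_l+\xi_r)\Big).
\end{align*}
Together these give (\ref{eq:y}).
\end{proof}

Finally we choose $n$. Let $L:=\log(1/\lambda)\ge16k^3$ and $n:=\lfloor L/(4m)\rfloor$. Then $n\ge4k^2\ge16$ and $n\ge L/(8m)$. We have $\lambda_n=2^{-(n+2)m}Z^{-(m+1)}$ and $\log Z\le m(2m+\log n)$. Since $2m\le\sqrt n$ and $\log n\le\sqrt n$,
\[
\log(1/\lambda_n)\le m\big(n+2+2m(2m+\log n)\big)\le m(3n+2)\le4mn\le L .
\]
So $\lambda\le\lambda_n$. Add a new start non-terminal, which produces $A_{[m],n}$ with a rational probability between $0.95\lambda/\lambda_n$ and $\lambda/\lambda_n$, and produces nothing otherwise. By Lemma \ref{lem:local} the new OBMDP has $\ell\le\lambda$. By Lemma \ref{lem:global} and $m!\ge(m/e)^m$, it has
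\[
g\ge0.95\,\lambda\,\Big(\frac L{2048\,e}\Big)^m\ge\lambda\,\Big(\frac L{6000}\Big)^m. \qedhere
\]
\end{proof}

\section{Further cases: objectives with non-reachability}

We first show that a single non-reachability requirement can destroy every guarantee. We then classify all generalized reachability objectives.

\subsection{The objective $Reach(R)\cap Reach^{\complement}(B)$}

\begin{proposition}\label{prop:reachavoid}
For every $\epsilon>0$ there is an OBMDP with two targets $R$ and $B$, in which the objective of reaching $R$ and never reaching $B$ has global value at least $1-\epsilon$ and local value at most $\epsilon$.
\end{proposition}

\begin{proof}
Let $n\ge4$ be a perfect square and $\delta:=n^{-3/2}$. The targets have no children. For $i\in[n]$ take the rules
\[
C_i\xrightarrow{\textsf{stop}}\varnothing,\qquad C_i\xrightarrow{\textsf{try}}G\,\underbrace{P_i\cdots P_i}_{n},\qquad P_i\xrightarrow{1/2}C_{i-1},\qquad G\xrightarrow{\delta}B,
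\]
where $C_0$ stands for $R$ and the remaining probability goes to $\varnothing$. Start at $C_n$.

A global strategy lets exactly one copy of each $C_i$ try, and stops the others. It fails with probability at most $n(\delta+2^{-n})$, which tends to $0$.

Fix a deterministic local strategy. Let $v$ be an ancestor history that ends in $C_i$ or $P_i$, with $i\ge1$, and consider the process started at $v$. Let $x(v)>0$ be the probability that $B$ is avoided. Let $\rho(v)$ be the probability that $R$ is reached, conditioned on $B$ being avoided. Put
\[
c(v):=-\ln x(v),\qquad\gamma(v):=-\ln(1-\rho(v)).
\]
Both are finite, since all the first children $P_i$ may die. If $w$ is labeled $C_i$ and tries, then by independence $\gamma(w)$ is the sum of $\gamma$ over its children labeled $P_i$, and $c(w)$ exceeds the corresponding sum by $-\ln(1-\delta)\ge\delta$.

Let $\beta_i:=(i-1)\sqrt\delta/2$. We claim that $c(v)\ge\beta_i^2\gamma(v)$ whenever $v$ is labeled $P_i$. This is trivial for $i=1$. Let $v$ be labeled $P_{i+1}$, and let $w$ be its possible child, labeled $C_i$. We may assume $\rho(w)>0$, since otherwise $\gamma(v)=0$. So $w$ tries, and by induction
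\[
c(w)\ge\delta+\beta_i^2\gamma(w).
\]
Conditioned on $B$ being avoided below $v$, the child $w$ occurs with probability $p:=x(w)/(1+x(w))\le1/2$. Hence $\rho(v)=p\,\rho(w)$. Moreover $1/x(v)=(1-p)+p/x(w)\ge x(w)^{-p}$, so
\[
c(v)\ge p\,c(w).
\]
The function $\psi(t):=t/(-\ln(1-t))=\int_0^1(1-t)^s\,ds$ has derivative at most $-1/2$ on $(0,1)$. So $\psi(p\rho(w))\ge\psi(\rho(w))+\rho(w)/4$. Dividing by $p\rho(w)$ gives
\[
\frac1{\gamma(v)}\ge\frac1p\Big(\frac1{\gamma(w)}+\frac14\Big).
\]
Combining the three displayed inequalities, and using Cauchy--Schwarz,
\[
\frac{c(v)}{\gamma(v)}\ge\big(\delta+\beta_i^2\gamma(w)\big)\Big(\frac14+\frac1{\gamma(w)}\Big)\ge\Big(\frac{\sqrt\delta}2+\beta_i\Big)^2=\beta_{i+1}^2 .
\]
This proves the claim.

At the root we therefore have $\rho\le\gamma\le c/\beta_n^2$. The probability of success is $e^{-c}\rho\le ce^{-c}/\beta_n^2\le2/((n-1)^2\delta)$. This bound does not depend on the strategy, and it tends to $0$.
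\end{proof}

\subsection{Arbitrary boolean combinations}

Say that $\F\subseteq2^K$ has a \emph{peak} if there are sets $S^-\subset S\subset S^+\subseteq K$ with $S\in\F$ and $S^-,S^+\notin\F$. Having no peak means that every $S\in\F$ has all its supersets in $\F$, or all its subsets in $\F$. Equivalently, $\F$ is the union of an upward closed family and a downward closed family, either of which may be empty.

\begin{theorem}\label{thm:dichotomy}
Let $|K|=k\ge2$ and $\F\subseteq2^K$.
\begin{enumerate}[label=(\arabic*.)]
\item If $\F$ has no peak, then for every OBMDP with targets $K$, and every $\lambda\in(0,1]$ with $\ell(\F)\le\lambda$,
\[
g(\F)\le2^k\lambda\cdot\big(3072\,(k-1+\log(1/\lambda))\big)^{k-1}.
\]
\item If $\F$ has a peak, then for every $\epsilon>0$ there is an OBMDP with targets $K$ such that $g(\F)\ge1-\epsilon$ and $\ell(\F)\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
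(1.) For $S\in\F$, let $F_S$ be the event ``all targets in $S$ are reached'' if all supersets of $S$ are in $\F$. Otherwise let $F_S$ be the event ``no target outside $S$ is reached''. The objective is the union of these at most $2^k$ events, so each of them has local value at most $\lambda$.

An event of the second kind has the same global and local value, by Proposition \ref{prop:avoid}. So does an event of the first kind with $|S|\le1$, by Lemma \ref{lem:basic}(1.) as the horizon grows. To the remaining events we apply Theorem \ref{thm:upper}, whose bound increases with the number of targets. The union bound completes the proof.

(2.) Take the OBMDP of Proposition \ref{prop:reachavoid}, and add the members of $K$ as new non-terminals with no children. Let $R$ produce all members of $S$, and let $B$ produce all members of $S^+$. Let a new start non-terminal produce the old one together with all members of $S^-$. The set of targets reached is $S^+$ if $B$ occurs, $S$ if $R$ occurs and $B$ does not, and $S^-$ otherwise. So the objective $\F$ is exactly the objective of Proposition \ref{prop:reachavoid}.
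\end{proof}

Two gaps remain. We have matched Theorem \ref{thm:upper} up to its constant only for $\lambda\le2^{-16k^3}$. Also, when $g=1$, our upper and lower bounds on the worst local value differ by a factor $(O(\log k))^k$. We do not know whether $g=1$ always implies $\ell\ge1/k!$.

\begin{thebibliography}{9}

\bibitem{BSZ19}
D.~Bradac, S.~Singla, and G.~Zuzic.
(Near) optimal adaptivity gaps for stochastic multi-value probing.
In \emph{Proc. APPROX/RANDOM}, 2019. arXiv:1902.01461.

\bibitem{EM20}
K.~Etessami and E.~Martinov.
Qualitative multi-objective reachability for ordered branching MDPs.
In \emph{Proc. Reachability Problems (RP)}, 2020. Full version: arXiv:2008.10591.

\bibitem{ESY18}
K.~Etessami, A.~Stewart, and M.~Yannakakis.
Greatest fixed points of probabilistic min/max polynomial equations, and reachability for branching Markov decision processes.
\emph{Information and Computation}, 261, 2018. arXiv:1502.05533.

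\bibitem{GNS16}
A.~Gupta, V.~Nagarajan, and S.~Singla.
Algorithms and adaptivity gaps for stochastic probing.
In \emph{Proc. SODA}, 2016.

\bibitem{Lyo92}
R.~Lyons.
Random walks, capacity and percolation on trees.
\emph{Annals of Probability}, 20(4), 1992.

\bibitem{LP16}
R.~Lyons and Y.~Peres.
\emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.

\bibitem{PS16}
M.~Przyby{\l}ko and M.~Skrzypczak.
On the complexity of branching games with regular conditions.
In \emph{Proc. MFCS}, 2016.

\end{thebibliography}

\end{document}
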